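# Independent Component Analysis with Fewer Samples than Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) needs order $d$ samples to recover the columns of a $d\times d$ mixing matrix in Euclidean norm, and the best polynomial-time guarantees need order $d^2$ (Auddy and Yuan, 2025). Many uses of ICA, however, depend only on individual entries of that matrix or of its inverse. We show that these entries can be learned from polynomially fewer samples than there are sources, without sparsity and without whitening. Suppose that the mixing matrix is well conditioned, the source kurtoses share a sign, and each component is scaled according to its kurtosis. Then entrywise accuracy $\varepsilon$ has sample complexity
$$d^{\,1-\varepsilon^{2/3+o(1)}},$$
where first $d\to\infty$ and then $\varepsilon\to0$. The upper bound is attained in polynomial time, and the lower bound holds for all estimators. If instead the components are scaled by variance and the kurtoses are unknown, even a single row requires order $d$ samples. As an application, we estimate the direct effects in dense linear non-Gaussian causal models from fewer samples than variables.

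## 1 Introduction

This paper determines how many samples Independent Component Analysis (ICA) (Comon, 1994) needs to estimate the entries of a large, dense mixing matrix. In ICA one observes $n$ copies of $X=AS$, where $S$ has $d$ independent coordinates and $A$ is unknown. The entries of $A$ and of $W=A^{-1}$ are often the quantities of interest. In a linear causal model, for instance, they encode the total and direct effects (Shimizu et al., 2006). In such applications the variables can outnumber the observations.

Existing theory stops short of this regime. Auddy and Yuan (2025) show that recovering the columns of $A$ in Euclidean norm has sample complexity linear in $d$, and quadratic up to a logarithmic factor for low-degree polynomial algorithms. Their normal approximation for a single entry assumes $n\gtrsim d^3\log^2d$. Their lower bounds concern whole columns and leave the cost of the entries open. When $n<d$, even the first step of standard algorithms, whitening, is unavailable. To our knowledge, no guarantee for a general dense mixing matrix is known in this case.

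We show that the entries can be estimated although the sources cannot be separated. Our **main contributions** are the following:

- We give a polynomial-time algorithm that attains entrywise error $\varepsilon$, for both the mixing and the unmixing matrix, from $d^{1-\varepsilon^{2/3+o(1)}}$ samples (Theorem 3.1).
- We prove that no estimator improves the exponent $2/3$, even when $A$ is orthogonal and all sources have the same known kurtosis (Theorem 3.2).
- We prove that the choice of scale matters. With unit-variance scaling and unknown kurtoses, $o(d)$ samples do not suffice for even one row of $A$ (Theorem 3.3).
- We deduce that the edge weights of a well-conditioned linear non-Gaussian causal model can be estimated with $n\ll d$, for an unknown graph of any degree (Corollary 3.4).

## 2 Background

**Independent Component Analysis.** Let $a_k$ be the $k$th column of $A$ and $w_k$ the $k$th row of $W$. For centered sources of unit variance, $\Sigma=\operatorname{Cov}(X)=AA^\top$ and $w_k=\Sigma^{-1}a_k$. The excess kurtosis of source $k$ is $\kappa_k=\mathbb E S_k^4-3$. The fourth cumulant of $X$ defines the trilinear map
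$$T(u_1,u_2,u_3)=\sum_k\kappa_k\langle a_k,u_1\rangle\langle a_k,u_2\rangle\langle a_k,u_3\rangle\,a_k. \tag{1}$$
On whitened data, FastICA (Hyvärinen and Oja, 1997) repeatedly applies $u\mapsto T(u,u,u)$ and normalizes.

**Sample complexity of ICA.** Polynomial guarantees go back to Frieze et al. (1996). The closest work to ours is that of Auddy and Yuan (2025), described above. Ricci et al. (2025) analyze FastICA and stochastic gradient descent in high dimension, and Bi et al. (2026) study linear sample complexity when several environments are observed. None of these works treats $n\ll d$.

**Functionals from few samples.** Kong and Valiant (2017, 2018) estimate covariance spectra and explained variance with $n\ll d$. They approximate the target by a polynomial in $\Sigma$ and estimate each term without bias. Higher-order influence functions (Robins et al., 2008) and higher-order orthogonal moments (Mackey et al., 2018) similarly remove the bias due to a nuisance that cannot be estimated well. Our moment estimates apply this principle to FastICA. Our decoder is a Christoffel function test (Lasserre and Pauwels, 2019), and our lower bounds use information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020). The new ingredients are a nearly sharp degree bound for isolating one column in the sup norm, and a reduction from ICA to observations on a random forest.

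### 2.1 Role of the Loss and the Scale

Consider a column with a few large entries, most of whose Euclidean norm is spread over the other coordinates. The spread part cannot be learned with $n\ll d$, so the Euclidean loss stays large. An entrywise loss asks only for the large entries. The spread part still matters, because it is needed to tell apart sources that load on the same few coordinates.

ICA determines each component only up to scale, so an entrywise loss requires a convention. One can give the sources unit variance, or further multiply $a_k$ and $w_k$ by $|\kappa_k|^{1/2}$. The conventions are equivalent when the sources have a known common kurtosis $\kappa\ne0$, as with Laplace or uniform sources. In general they have different sample complexities (Table 1).

| Reference | Target | Samples | Polynomial time |
|---|---|---|---|
| Auddy and Yuan (2025) | columns, Euclidean norm | order $d$ | not known |
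| Auddy and Yuan (2025) | columns, Euclidean norm | order $d^2$ | yes |
| Theorems 3.1 and 3.2 | entries, kurtosis scale | $d^{1-\varepsilon^{2/3+o(1)}}$ | yes |
| Theorem 3.3 | entries, variance scale, unknown kurtoses | at least order $d$ | – |

**Table 1: Samples needed for a small fixed error $\varepsilon$.**

## 3 Estimating Entries with Fewer Samples than Sources

**Method summary.** Our estimator (Algorithm 1 in Appendix C.1) has two stages.

1. We iterate the map (1) from coordinate vectors, with a fresh batch at each step and no normalization. A truncated Neumann series replaces whitening. The iterates are dominated by noise in Euclidean norm, but their coordinates accurately estimate power sums of the columns.
2. We keep a candidate column unless a low-degree polynomial shows that it is incompatible with these power sums.

### 3.1 Model and loss

**Assumption 3.1.** For a known $M\ge2$, the observations are independent copies of $X=AS\in\mathbb R^d$, where:

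1. $A$ and $W=A^{-1}$ have operator norm at most $M$;
2. the sources are independent, with mean zero, variance one and $\mathbb E S_k^8\le M$;
3. $\sigma\kappa_k\ge0$ for all $k$, for a known sign $\sigma\in\{-1,1\}$.

The source laws are unknown and may differ. Any number of them may be Gaussian.

**Definition 3.1 (Entrywise error).** The *signature* of source $k$ is $v_k=|\kappa_k|^{1/2}(a_k,w_k)\in\mathbb R^{2d}$. Let $V=\{0,\pm v_1,\dots,\pm v_d\}$. The *error* of a finite set $\hat V$ is its Hausdorff distance from $V$ in the norm $\|\cdot\|_\infty$.

Error $\varepsilon$ thus means that every signature is reported with all $2d$ entries correct to within $\varepsilon$, and that every reported vector is this close to a point of $V$. If the $2d+1$ points of $V$ are more than $4\varepsilon$ apart, clustering $\hat V$ returns the signatures up to a signed permutation.

### 3.2 The sample complexity

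Throughout, $\ell=\log(1/\varepsilon)$. Our first result is proved in Appendix C.1.

**Theorem 3.1 (Sublinear upper bound).** There are $C,\varepsilon_0>0$, depending only on $M$, with the following property. Let $\varepsilon\le\varepsilon_0$, $d\ge d_0(\varepsilon,M)$ and
$$n\ge d^{1-\delta},\qquad \delta=\varepsilon^{2/3}\exp\big(-C\sqrt{\ell\log\ell}\big).$$
Under Assumption 3.1, with probability at least $1-1/d$, our estimator has error at most $\varepsilon$ and uses $O_{\varepsilon,M}(d^4)$ arithmetic operations.

The next result, proved in Appendix C.2, shows that the exponent is optimal. It places no restriction on computation.

**Theorem 3.2 (Matching lower bound).** There are absolute constants $C,M_0,\varepsilon_0>0$ with the following property. Fix $M\ge M_0$ and $\varepsilon\le\varepsilon_0$, and let $d\to\infty$ with $n\le d^{1-C\varepsilon^{2/3}}$. For every estimator there is a model satisfying Assumption 3.1 on which its error exceeds $\varepsilon$ with probability at least $1/2-o(1)$. In this model $A$ is orthogonal and every $\kappa_k$ equals $1/16$.

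Together, the theorems say that the optimal error with $d^{1-\delta}$ samples is $\delta^{3/2+o(1)}$, as $d\to\infty$ and then $\delta\to0$.

The exponent has an informal explanation. An iterate with $s$ steps has coordinates of variance about $d^{s-1}/n^s$, so we can afford $L\approx1/\delta$ steps. A row of unit norm can contain $L$ entries of size $L^{-1/2}$, and slightly fewer than $L$ power sums locate them only to relative accuracy $1/L$. This gives $L^{-3/2}$. Appendix B shows that configurations involving many rows are not substantially harder.

### 3.3 Unit-variance scaling with unknown kurtoses

Two sources can have nearly the same signature but different kurtoses. Their shares of the variance are then invisible to a sublinear sample. The proof is again in Appendix C.2.

**Theorem 3.3 (Linear lower bound for one row).** Let $M\ge M_0$ and $n=o(d)$. For every estimator of the set $\{0,\pm A_{11},\dots,\pm A_{1d}\}$ there is a model satisfying Assumption 3.1 on which its Hausdorff error exceeds $1/10$ with probability at least $1/2-o(1)$. In this model $A$ is orthogonal and all $\kappa_k\in[1/12,1/4]$.

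### 3.4 Direct effects in dense causal models

Consider $X=BX+\operatorname{diag}(s_1,\dots,s_d)S$, where $B$ is the weight matrix of an unknown acyclic graph and $s_k>0$. The effects on $X_k$ are ratios of entries of $w_k$ (Shimizu et al., 2006). As Reizinger et al. (2025) showed for treatment effects, they can be read off in this way even if other sources are Gaussian. The guarantees of Wang and Drton (2020) for $n<d$ restrict the in-degree. The following one, proved in Appendix C.3, does not.

**Corollary 3.4 (Direct effects without sparsity).** Suppose that this model satisfies the conditions of Theorem 3.1, with $\varepsilon_0$ small enough. With probability at least $1-1/d$, we obtain $|\hat B_{kj}-B_{kj}|\le C(M)\varepsilon$ for every $j$ and every $k$ with $|\kappa_k|\ge1/M$.

## 4 Discussion, Limitations, and Future Work

We determined the entrywise sample complexity of ICA, up to a factor $\varepsilon^{o(1)}$ in the amount by which its exponent falls below one. To this precision, and in contrast with Euclidean recovery, there is no gap between statistical and polynomial-time estimation.

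The results are asymptotic. Our threshold $d_0$ is exponential in a power of $1/\varepsilon$, so we make no claim about practical performance. The loss does not count how many sources share nearly the same signature. The lower bounds use sources with different laws and concern the magnitudes of entries. They do not cover fully known source laws or ratios of entries, and we do not claim that Corollary 3.4 is optimal. Open directions include (1) removing the factor $\exp(C\sqrt{\ell\log\ell})$, (2) allowing kurtoses of both signs, and (3) finding the dependence on the condition number.

## References

E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.

A. Auddy and M. Yuan. Large-dimensional independent component analysis: Statistical optimality and computational tractability. *Annals of Statistics*, 2025.

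Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 1993.

R. Beigel, N. Reingold and D. Spielman. The perceptron strikes back. *Structure in Complexity Theory*, 1991.

Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li and V. D. Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228, 2026.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

A. Frieze, M. Jerrum and R. Kannan. Learning linear transformations. *FOCS*, 1996.

A. Hyvärinen and E. Oja. A fast fixed-point algorithm for independent component analysis. *Neural Computation*, 1997.

W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

J. B. Lasserre and E. Pauwels. The empirical Christoffel function with applications in data analysis. *Advances in Computational Mathematics*, 2019.

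L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: Power and limitations. *ICML*, 2018.

Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

P. Reizinger, L. Mackey, W. Brendel and R. G. Krishnan. Estimating treatment effects with independent component analysis. arXiv preprint, 2025.

F. Ricci, L. Bardone and S. Goldt. Feature learning from non-Gaussian inputs: The case of independent component analysis in high dimensions. *ICML*, 2025.

J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

A. A. Sherstov. Making polynomials robust to noise. *Theory of Computing*, 2013.

S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.

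J. Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 1993.

Y. S. Wang and M. Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 2020.

## Appendix A: Moments without Whitening

In this appendix $C$ depends only on $M$ and may change between occurrences. Put $c_k=v_k/(2M^{3/2})$ and define a measure on $\mathbb R^{2d}$ by
$$\mu=\sum_{k:\kappa_k\ne0}\frac{M}{|\kappa_k|}\,(\delta_{c_k}+\delta_{-c_k}).$$
We write $\mu(P)=\int P\,d\mu$.

Call a measure *admissible* if it has finite support in the Euclidean unit ball, every atom has mass at least one, and every coordinate has second moment at most one. Our $\mu$ is admissible, because $|\kappa_k|\le M$ and the rows and columns of $A$ and $W$ have norm at most $M$. Marginals of admissible measures are admissible. For an admissible measure, any coordinate $j$ and any $t>0$,
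$$\#\{\text{atoms } y:|y_j|\ge t\}\le t^{-2}. \tag{2}$$

Let $D=I-\Sigma/M^2$. For independent observations $X,X'$, set $x_l=\langle u_l,X\rangle$ and $x_l'=\langle u_l,X'\rangle$. The vectors
$$(x_1x_2x_3-x_1x_2'x_3'-x_1'x_2x_3'-x_1'x_2'x_3)X\qquad\text{and}\qquad u_1-x_1X/M^2 \tag{3}$$
have means $T(u_1,u_2,u_3)$ and $Du_1$.

A *formula* is a vector built from standard basis vectors by applications of $T$ and $D$ arranged in a tree. We estimate it by replacing each application with the average of (3) over its own batch of $N$ pairs of observations.

**Lemma A.1.** Let $N\le d$. The estimate of a formula with $s$ applications is unbiased, and each of its coordinates has variance at most $(Cd/N)^s/d$.

*Proof.* Unbiasedness follows from multilinearity and the independence of the batches.

For unit vectors we have $\|T(u_1,u_2,u_3)\|\le M^5$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E\langle u,X\rangle^8\le C$ for unit $u$. By Hölder's inequality, a batch average $\hat T$ therefore satisfies $\operatorname{Var}\langle\hat T(u_1,u_2,u_3),u\rangle\le C/N$ for unit vectors.

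For a random vector $f$, let $\nu(f)=\max\{\mathbb E\|f\|^2,\ d\,\|\operatorname{Cov}f\|\}$. Basis vectors have $\nu=1$. Let $f=\hat T(f_1,f_2,f_3)$ with $\hat T,f_1,f_2,f_3$ independent. Conditioning on the $f_l$ and then using the Efron–Stein inequality gives, for unit $u$,
$$\operatorname{Var}\langle f,u\rangle\le\frac CN\prod_l\mathbb E\|f_l\|^2+C\sum_l\|\operatorname{Cov}f_l\|\prod_{l'\ne l}\mathbb E\|f_{l'}\|^2\le\frac CN\prod_l\nu(f_l).$$
Moreover, $\mathbb E\|f\|^2\le\|\mathbb Ef\|^2+d\|\operatorname{Cov}f\|$ and $\|\mathbb Ef\|^2\le C\prod_l\nu(f_l)$. Hence $\nu(f)\le(Cd/N)\prod_l\nu(f_l)$. The same argument applies to $D$, with one input. By induction, the estimate has $\nu\le(Cd/N)^s$. ∎

**Lemma A.2.** Let $m\ge2$ and $\eta\in(0,1)$. There is $s\le C(m+\log(1/\eta))$ such that the following holds for $d\ge d_0(m,\eta,M)$. From $d^{1-1/(3s)}$ samples we can estimate all moments of $\mu$ of degrees $4,\dots,2m$ to within $\eta$, simultaneously with probability at least $1-1/d$. Each estimate takes $O_{m,\eta,M}(d^2)$ operations.

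*Proof.* Odd moments vanish. For $1\le q<m$,
$$\mu\Big(\prod_{l=1}^{2q+2}z_{j_l}\Big)=\frac{2\sigma^q}{M^q(2M)^{2q+2}}\sum_k\kappa_k^q\prod_{l=1}^{2q+2}\langle a_k,u_l\rangle, \tag{4}$$
where $u_l=e_j$ if $j_l=j\le d$, and $u_l=\Sigma^{-1}e_j$ if $j_l=d+j$.

Set $f_0=u_1$ and $f_l=\Sigma^{-1}T(f_{l-1},u_{2l},u_{2l+1})$ for $1\le l<q$. Since $A^\top\Sigma^{-1}A=I$, the sum in (4) equals
$$\langle T(f_{q-1},u_{2q},u_{2q+1}),u_{2q+2}\rangle.$$
This is a coordinate of a vector built with $q$ applications of $T$ and at most $3q+1$ applications of $\Sigma^{-1}$.

We have $\|D\|\le\varrho:=1-M^{-4}$ and $\Sigma^{-1}=M^{-2}\sum_{i\ge0}D^i$. Expand every inverse, and keep the terms in which the *total* power of $D$ is at most $J$. The truncation error is at most
$$C^q\sum_{i\in\mathbb N^{3q+1},\ |i|>J}\varrho^{|i|}\le C^q\varrho^{J/2}(1-\sqrt\varrho)^{-3q-1}.$$
This is at most $\eta/2$ for some $J\le C(m+\log(1/\eta))$. There remain at most $2^{J+3m}$ formulas, each with at most $s=m+J$ applications.

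Take $N=\lceil d^{1-1/(2s)}\rceil$ and use the same $s$ batches for all formulas. By Lemma A.1, each term has variance at most $C^sd^{-1/2}$. For large $d$, Chebyshev's inequality shows that a given moment is estimated to within $\eta$ with probability at least $3/4$.

Take the median of $\lceil Cm\log d\rceil$ independent repetitions. A union bound over at most $(2d+1)^{2m}$ moments gives the stated probability. We use $O(smN\log d)$ samples, which is at most $d^{1-1/(3s)}$ for large $d$. Each application of (3) to a batch takes $O(Nd)$ operations. ∎

## Appendix B: Polynomials That Isolate a Point

Constants in this appendix are absolute. Let $\|P\|_1$ and $\|P\|_2$ denote norms of the coefficient vector of a polynomial $P$, and define
$$\operatorname{size}(P)=\deg P+\max\{0,\log\|P\|_1\}.$$
We use three elementary facts:

- $|P|\le e^{\operatorname{size}(P)}$ on $[-1,1]^p$.
- Size is subadditive under products.
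- For nonconstant $Q_j$, the composition $P(Q_1,\dots,Q_p)$ has size at most $2\operatorname{size}(P)\max_j\operatorname{size}(Q_j)$.

In the first lemma, the costs of dimension and accuracy add rather than multiply. Sherstov (2013) obtains such an additive bound for inputs near the Boolean cube. We need one on a solid cube.

**Lemma B.1.** Let $B\ge1$ and $s\ge2$ be integers, let $\Lambda\ge1$, and put $\lambda=2\log(eB)$. There is a polynomial $F$ of size at most $C(\lambda\Lambda)^2(B+s)$ such that $F(0)=1$, $|F|\le2$ on $[0,\Lambda]^B$, and $|F(t)|\le3e^{-s}$ whenever $t\in[0,\Lambda]^B$ has a coordinate at least $1/2$.

*Proof.* Let $G(t)=B/\sum_be^{\lambda t_b}$. Then $G(0)=1$ and $0<G\le1$ on the cube, and $G\le1/e$ there if some $t_b\ge1/2$.

Suppose that every $t_b$ is complex and within distance $1/\lambda$ of $[0,\Lambda]$. Then $\operatorname{Re}e^{\lambda t_b}\ge e^{-1}\cos1>e^{-2}$, so $G$ is analytic and $|G|\le e^2$. This region contains the product of the Bernstein ellipses of $[0,\Lambda]$ with parameter $e^\rho$, where $\rho=1/(\lambda\Lambda)$.

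By Cauchy's estimate in each variable, the tensor Chebyshev coefficients of $G^s$ satisfy $|g_\alpha|\le2^Be^{2s-\rho|\alpha|}$. Hence
$$\sum_{|\alpha|\ge\Delta}|g_\alpha|\le e^{2s-\rho\Delta/2}(8/\rho)^B\qquad(\Delta\ge0). \tag{5}$$
Truncating at total degree $\Delta=\lceil2\rho^{-1}(3s+B\log(8/\rho))\rceil$ leaves a uniform error of at most $e^{-s}$ on the cube.

Each retained product of shifted Chebyshev polynomials has $\|\cdot\|_1\le9^\Delta$, and (5) applied at degree zero gives $\sum_\alpha|g_\alpha|\le e^\Delta$. So the truncation has size $O(\Delta)$. Divide it by its value at $0$, which is at least $1-e^{-2}$. ∎

The next proof adapts the subsampling used in probabilistic polynomials for the OR function (Beigel et al., 1991; Tarui, 1993) to real inputs.

**Lemma B.2.** Let $L$ be large and $p\le L$. Let $U\subset[0,1]^p$ consist of at most $L$ points, each with a coordinate at least $3/4$. There is a polynomial $Q$ with $Q(0)=1$, $|Q|\le L^{-2}$ on $U$, and
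$$\operatorname{size}(Q)\le\exp\big(C\sqrt{\log L\,\log\log L}\big).$$

*Proof.* Put $h=\lceil\sqrt{\log L/\log\log L}\rceil$ and $K=(2L)^{1/h}$. For $0\le l\le h$, define
$$\tau_l=\frac{3l}{4h},\qquad N_l=\frac{2L}{K^l},\qquad I_l(u)=\{j:u_j\ge\tau_l\}.$$
Every $u\in U$ has $|I_0(u)|<N_0$ and $|I_h(u)|\ge1=N_h$. Its *level* is the least $l$ with $|I_l(u)|\ge N_l$.

*One level.* Fix $l\in\{1,\dots,h\}$. With $q=\lceil4h^2\log(2L)\rceil$, let
$$\vartheta(t)=\Pr\{\operatorname{Bin}(q,t)\ge q(\tau_{l-1}+\tau_l)/2\}.$$
This polynomial has size $O(q)$, maps $[0,1]$ into itself, and vanishes at $0$. By Hoeffding's inequality, $\vartheta\le1/L$ on $[0,\tau_{l-1}]$ and $\vartheta\ge1/2$ on $[\tau_l,1]$.

Draw $B=\lceil K\log(4L)\rceil$ independent sets $E_b$, each containing every coordinate independently with probability $1/N_{l-1}$.

If $u$ has level at least $l$, then $|I_{l-1}(u)|<N_{l-1}$, so $\mathbb E\,2^{|E_b\cap I_{l-1}(u)|}\le e$. For $\Lambda=C\log L$, all these intersections have at most $\Lambda-1$ elements with probability at least $1/2$.

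If $u$ has level exactly $l$, the probability that every $E_b$ misses $I_l(u)$ is at most $e^{-B/K}\le1/(4L)$.

We can therefore fix sets for which the polynomials $f_b(u)=\sum_{j\in E_b}\vartheta(u_j)$ have two properties:

- $f(u)\in[0,\Lambda]^B$ at all points of level at least $l$;
- $\max_bf_b(u)\ge1/2$ at all points of level $l$.

Compose $f$ with the polynomial of Lemma B.1, with parameter $s_l$. The result $Q_l$ has $Q_l(0)=1$ and size at most $(\log L)^C(K+s_l)$. Its absolute value is at most $2$ at points of level above $l$, and at most $3e^{-s_l}$ at points of level $l$.

*All levels.* For $l=h,h-1,\dots,1$, choose
$$s_l=\Big\lceil\sum_{l'>l}\operatorname{size}(Q_{l'})+h+2\log L+2\Big\rceil,$$
and let $Q=\prod_lQ_l$. At a point of level $l$,
$$|Q|\le2^h\cdot3e^{-s_l}\prod_{l'>l}e^{\operatorname{size}(Q_{l'})}\le L^{-2}.$$
The quantity $K+\sum_{l'\ge l}\operatorname{size}(Q_{l'})$ grows by a factor of at most $(\log L)^C$ when $l$ decreases by one. Thus $\operatorname{size}(Q)\le K(\log L)^{Ch}$, which is the stated bound. ∎

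**Proposition B.3 (Isolation).** For small $\varepsilon$, let $m=\lceil\varepsilon^{-2/3}\exp(C\sqrt{\ell\log\ell})\rceil$ with $C$ large enough. Let $\mu$ be any admissible measure on $\mathbb R^p$. Let $x\in[-1,1]^p$ be at sup-norm distance at least $\varepsilon$ from $0$ and from every atom. Then there is a polynomial $P$, with no terms of degree below two, such that
$$\operatorname{size}(P)\le m,\qquad P(x)=1,\qquad\mu(P^2)\le1/100.$$

*Proof.* Choose $i$ with $|x_i|=\|x\|_\infty=:r\ge\varepsilon$. It suffices to find $R$, of size at most $m/2$, with $R(x)=1$ and $|R|\le\varepsilon^2/10$ at all atoms. Indeed, $P=(z_i/x_i)^2R$ then works, because $\mu(z_i^4)\le1$.

Let $\mathcal Y$ be the set of atoms with $|y_i|>r/2$. By (2), $|\mathcal Y|\le4/r^2$. For each $y\in\mathcal Y$, choose a coordinate $j(y)$ in which $y$ and $x$ differ by at least $\varepsilon$. Put $\theta=\varepsilon^{1/3}$.

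*Case 1: $r>\theta$.* The polynomial
$$R_0(z)=\prod_{y\in\mathcal Y}\frac{z_{j(y)}-y_{j(y)}}{x_{j(y)}-y_{j(y)}}$$
equals $1$ at $x$, vanishes on $\mathcal Y$, and has size $O(\theta^{-2}\ell)$. Let $R=(z_i/x_i)^sR_0$. At the other atoms, $|R|\le2^{-s}e^{\operatorname{size}(R_0)}$. So some $s=O(\theta^{-2}\ell)$ suffices, and $\operatorname{size}(R)=O(\varepsilon^{-2/3}\ell^2)$.

*Case 2: $r\le\theta$.* Let $b$ be the least odd integer with $b\ge8\theta/\varepsilon$, and let $\mathsf T_b$ be the Chebyshev polynomial of degree $b$. On $[-1,1]$ we have $|\mathsf T_b(t)|\le\min\{1,b|t|\}$. Hence the polynomial $\chi(t)=(\mathsf T_b(t)/(bt))^2$ has $\chi(0)=1$, maps $[-1,1]$ into $[0,1]$, and is at most $1/4$ for $\varepsilon/(4\theta)\le|t|\le1$.

For each coordinate $j$, define
$$\phi_j(t)=\chi\Big(\frac{t-x_j}{2\theta}\Big)\prod_{\text{atoms } y:\ |y_j-x_j|>2\theta}\Big(1-\frac{(t-x_j)^2}{(y_j-x_j)^2}\Big).$$
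The atoms in the product have $|y_j|>\theta$, so there are at most $\theta^{-2}$ of them. Thus
$$\operatorname{size}(\phi_j)=O\big((\theta/\varepsilon+\theta^{-2})\ell\big)=O(\varepsilon^{-2/3}\ell).$$
We have $\phi_j(x_j)=1$, and every factor lies in $[0,1]$ when $|t-x_j|\le2\theta$. Consequently $\phi_j(y_j)\in[0,1]$ at every atom, and $\phi_j(y_j)\le1/4$ if $|y_j-x_j|\ge\varepsilon/2$.

Let $u(z)=(1-\phi_j(z_j))_j$, where $j$ ranges over the chosen coordinates $j(y)$. Apply Lemma B.2 to $u(\mathcal Y)$ with $L=\lceil4/\varepsilon^2\rceil$, taking $Q=1$ if $\mathcal Y$ is empty. Set
$$R(z)=Q(u(z))\,\phi_i(z_i)^s,\qquad s=\lceil\operatorname{size}(Q)+\log(10/\varepsilon^2)\rceil.$$
Then $R(x)=1$, and $|R|\le L^{-2}\le\varepsilon^2/10$ on $\mathcal Y$. Any other atom has $|y_i-x_i|\ge\varepsilon/2$, so $|R(y)|\le e^{\operatorname{size}(Q)}4^{-s}\le\varepsilon^2/10$. Finally, $\operatorname{size}(R)=O(s\,\varepsilon^{-2/3}\ell)$, as required. ∎

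## Appendix C: Proofs

### C.1 Proof of Theorem 3.1

We show that the following algorithm has error at most $6M^{3/2}\varepsilon$. Running it with $\varepsilon/(6M^{3/2})$ in place of $\varepsilon$ then proves the theorem.

**Algorithm 1.** Take $m$ from Proposition B.3 and put $\eta=e^{-8m\ell}$. Let $\hat\mu$ be the linear functional given by the moment estimates of Lemma A.2, computed as needed. For each $i\le2d$:

1. Form $J_i=\{i\}\cup\{j:\hat\mu(z_i^2z_j^2)\ge\varepsilon^4/2\}$.
2. Consider each $x\in(\eta\mathbb Z\cap[-1,1])^{J_i}$ with $|x_i|\ge2\varepsilon$. Accept it if
$$P(x)^2\le2\hat\mu(P^2)+\tfrac12e^{-2m}\|P\|_2^2 \tag{6}$$
for all polynomials $P$ in the variables $J_i$ whose terms have degrees $2,\dots,m$. Extend accepted vectors by zeros.

Return $0$ and the accepted vectors, multiplied by $2M^{3/2}$.

Work on the event of Lemma A.2. There $s=O(m\ell)$, which gives the stated sample size.

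*Screening.* Since $\sum_j\mu(z_i^2z_j^2)\le\mu(z_i^2)\le1$ and $\eta\le\varepsilon^4/4$, we have $|J_i|\le1+4\varepsilon^{-4}$. Since atoms have mass at least one,
$$\text{every atom with }|y_i|\ge\varepsilon\text{ has }|y_j|<\varepsilon\text{ for all }j\notin J_i. \tag{7}$$
The polynomials in (6) have at most $e^{5m\ell}$ terms. So $\|P\|_1^2\le e^{5m\ell}\|P\|_2^2$, and $|\hat\mu(P^2)-\mu(P^2)|\le\eta\|P\|_1^2$.

*Every large atom is found.* Let $y$ be an atom with $|y_i|\ge3\varepsilon$, and let $x$ be its restriction to $J_i$, rounded toward zero onto the grid. We have $|P(x)-P(y)|\le m\eta\|P\|_1$ and $P(y)^2\le\mu(P^2)$. Therefore
$$P(x)^2\le2\hat\mu(P^2)+(2\eta+2m^2\eta^2)e^{5m\ell}\|P\|_2^2,$$
which implies (6). By (7), the extended vector is within $\varepsilon$ of $y$. Atoms with no such coordinate $i$ are within $3\varepsilon$ of $0$.

*Every accepted vector is near an atom.* Suppose that an accepted $x$ were at distance at least $\varepsilon$ from all atoms of the marginal of $\mu$ on $J_i$. Inserting the polynomial of Proposition B.3 into (6) gives
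$$1\le2(1/100+\eta e^{2m})+1/2<1,$$
a contradiction. So some atom $y$ is within $\varepsilon$ of $x$ on $J_i$. Then $|y_i|\ge\varepsilon$, and (7) extends the bound to all coordinates.

The Hausdorff distance before rescaling is thus at most $3\varepsilon$.

*Running time.* Screening uses $O(d^2)$ moments, and the tests use $O_\varepsilon(d)$ more. Each of the $O_\varepsilon(d)$ tests checks that a matrix of size $O_\varepsilon(1)$ is positive semidefinite. The total is $O_{\varepsilon,M}(d^4)$. ∎

### C.2 Proof of Theorems 3.2 and 3.3

We construct two random models, indexed by a uniform bit $\omega$, and show that the sample does not reveal $\omega$. The integer $L$ below is fixed as $d\to\infty$.

**Step 1: the models.** Take $x_1,\dots,x_L\in[1,3]$, and set $x_k=2$ for $k>L$. Let the $Y_k$ be independent with $\log\mathbb Ee^{tY_k}=x_k\psi_k(t)$. We use two choices.

(a) For Theorem 3.2, let $L\ge8$ be the largest multiple of four not exceeding $(20\varepsilon)^{-2/3}$, and assume $n\le d^{1-2/L}$. Put
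$$x_k=2+\cos\frac{(2k+\omega)\pi}{L}\quad(k\le L),\qquad\psi_k(t)=\Big(1-\frac{x_k}4\Big)\frac{t^2}2+\frac{x_k}4(\cosh t-1).$$
Here $Y_k$ is a Gaussian plus a Poisson number of random signs. Summing over roots of unity shows that $\sum_{k\le L}x_k^j$ does not depend on $\omega$ for $0\le j\le L-1$. Kong and Valiant (2017) match moments with Chebyshev nodes in a similar way.

(b) For Theorem 3.3, let $L=2$ and $n=o(d)$. Put $(x_1,x_2)=(2,2)$ if $\omega=0$ and $(1,3)$ if $\omega=1$. Let $\psi_k(t)=\log(\frac34+\frac14\cosh2t)$. Here $Y_k$ is a sum of $x_k$ independent variables with values in $\{0,\pm2\}$.

In both cases, set $R_k=Y_k/\sqrt{x_k}$ and $S_k=(R_k+G_k)/\sqrt2$, with independent standard Gaussians $G_k$. The sources are centered, with unit variance and eighth moments bounded by an absolute constant $M_0$. Their kurtosis is $1/16$ in (a) and $1/(4x_k)$ in (b).

The sum $\bar x=\sum_{k\le L}x_k$ does not depend on $\omega$. Let $Q$ be an $L\times L$ orthogonal matrix with first row $(\sqrt{x_k/\bar x})_{k\le L}$. Let $O$ be a Haar orthogonal matrix of order $d-1$, and put
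$$A=\operatorname{diag}(1,O)\operatorname{diag}(Q,I_{d-L}).$$

The first row of $A$ does not depend on $O$ and determines $\omega$, as we now quantify.

In (a), some $x_k$ with $k\le L$ equals $2$ when $\omega=0$. When $\omega=1$, all these $x_k$ satisfy $|x_k-2|\ge\sin(\pi/L)\ge2/L$. The first coordinate of $v_k$ is $\frac14\sqrt{x_k/(2L)}$ for $k\le L$ and zero otherwise. So the two sets of first coordinates of $V$ are at Hausdorff distance greater than $L^{-3/2}/10\ge2\varepsilon$.

In (b), the entry $1/2$ is at distance greater than $1/5$ from $\{0,\pm1/\sqrt2\}$.

An estimate of the stated accuracy therefore identifies $\omega$. It suffices to show that the laws of the sample under $\omega=0$ and $\omega=1$, averaged over $O$, have total variation distance $o(1)$.

**Step 2: tree statistics agree.** For sample indices $a,b\le n$, define
$$y_a=\sum_{k\le L}Y_k^{(a)},\qquad K_{ab}=\sum_{k\le L}Y_k^{(a)}Y_k^{(b)}/x_k.$$
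Let $\mathcal T$ be a tree on distinct sample indices, with at most $L-2$ vertices in (a) and of any size in (b). We claim that
$$\mathbb E\Big[\prod_{a\in\mathcal T}e^{t_ay_a}\prod_{ab\in\operatorname{edges}(\mathcal T)}K_{ab}\Big] \tag{8}$$
does not depend on $\omega$, for all real $t_a$.

The factor $\mathbb Ee^{t_ay_a}=\exp\sum_{k\le L}x_k\psi_k(t_a)$ does not depend on $\omega$. After tilting by $e^{t_ay_a}$, the variables $Y_k^{(a)}$ remain independent, and their $j$th cumulants are $x_k\psi_k^{(j)}(t_a)$.

Expand each $K_{ab}$ as a sum over a label $k$, and apply the moment–cumulant formula at every vertex. This partitions the edges at each vertex into blocks, and the labels within a block must coincide. Splitting every vertex into its blocks cuts $\mathcal T$ into subtrees, each with one free label.

A subtree with $g$ blocks has $g-1$ edges. If its blocks have sizes $j_1,\dots,j_g$ and sit at vertices $a_1,\dots,a_g$, it contributes
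$$\sum_{k\le L}x_k^{-(g-1)}\prod_{i=1}^gx_k\psi_k^{(j_i)}(t_{a_i})=\sum_{k\le L}x_k\prod_{i=1}^g\psi_k^{(j_i)}(t_{a_i}).$$
In (a), $\psi_k$ is affine in $x_k$, so this is a combination of power sums of degree at most $g+1\le L-1$. In (b), it is a fixed multiple of $\bar x$. This proves the claim.

By uniqueness of Laplace transforms, the exponential factor in (8) may be replaced by any bounded measurable function of $(y_a)_{a\in\mathcal T}$.

**Step 3: reduction to a noisy Gram matrix.** Let $\Xi$ be an $n\times n$ standard Gaussian matrix. We show that, up to total variation $o(1)$, the sample can be generated from
$$\big(y,\ K/\sqrt d+\Xi\big) \tag{9}$$
without knowledge of $\omega$.

The $d\times n$ data matrix, multiplied by $\sqrt2$, is $A\mathbf R$ plus independent standard Gaussian noise, where $\mathbf R=(R_k^{(a)})$. The first row of $A\mathbf R$ is $y^\top/\sqrt{\bar x}$. The other rows form $O\binom{Z}{R'}$, where $R'$ contains the last $d-L$ rows of $\mathbf R$. The $(L-1)\times n$ matrix $Z$ has independent, centered, isotropic columns, and
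$$Z^\top Z=K-yy^\top/\bar x.$$

The matrix $\Theta=(R'^\top R')^{1/2}$ is independent of $(\omega,y,Z)$. We use the theorem of Bai and Yin (1993): if a $d'\times n'$ matrix has i.i.d. entries with mean zero, variance one and finite fourth moment, and $n'/d'\to c\in(0,1)$, then its least singular value divided by $\sqrt{d'}$ tends to $1-\sqrt c$ almost surely. Taking $c=1/100$ and deleting columns shows that $\Theta^2\succeq(d/2)I$ with probability tending to one. Work on this event.

Put $H=Z\Theta^{-2}Z^\top$ and $\gamma(h)=1/(1+\sqrt{1+h})$. Since $2\gamma(h)+h\gamma(h)^2=1$, the $n\times n$ matrix
$$F=\Theta+\Theta^{-1}Z^\top\gamma(H)Z$$
satisfies $F^\top F=\Theta^2+Z^\top Z$. The law of a Haar-rotated matrix depends only on its Gram matrix, and Gaussian noise is rotation invariant. So the last $d-1$ rows of the data can be generated by appending standard Gaussian rows to $F+\Xi$ and applying a fresh Haar rotation.

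Let $\tau=\operatorname{tr}\Theta^{-2}$. Given $\Theta$, the matrix $H$ has mean $\tau I$, and its entries have variance $O(\|\Theta^{-2}\|_{\mathrm F}^2)=O(n/d^2)$. Also $\|Z\|_{\mathrm F}^2=O_P(n)$, and $\gamma$ is 1-Lipschitz on $[0,\infty)$. Hence $\tilde F=\Theta+\gamma(\tau)\Theta^{-1}Z^\top Z$ satisfies
$$\|F-\tilde F\|_{\mathrm F}=O_P\big(d^{-1/2}\cdot n\cdot\sqrt n/d\big)=o_P(1).$$
Replacing $F+\Xi$ by $\tilde F+\Xi$ thus costs $o(1)$ in total variation.

Finally, $\gamma(\tau)\le1/2$, so $\sqrt d\,\gamma(\tau)\Theta^{-1}$ has norm at most one. Subtract $yy^\top/(\bar x\sqrt d)$ from the matrix in (9) and multiply on the left by this contraction. Add $\Theta$, and add independent Gaussian noise to restore the identity covariance. The result is distributed as $\tilde F+\Xi$.

**Step 4: one bit for each pair.** In (b), let $\Lambda=16$, so that $|K_{ab}|\le\Lambda$. In (a), let $\Lambda=\log^3d$. The $Y_k$ have exponential tails, so $\Pr(|K_{ab}|>\Lambda)$ is then smaller than any power of $1/d$. Put $\alpha=\Lambda/\sqrt d$. In both cases $n\alpha^2\to0$.

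Let $\bar K_{ab}$ be $K_{ab}$ clipped to $[-\Lambda,\Lambda]$. Draw conditionally independent signs $\xi_{ab}$ with means $\bar K_{ab}/\Lambda$. Given the sources, the chi-squared divergence of $\alpha\xi_{ab}+\Xi_{ab}$ from $\bar K_{ab}/\sqrt d+\Xi_{ab}$ is
$$\mathbb Ee^{UU'}-1\le16\alpha^4,$$
where $U,U'$ are independent copies of the centered variable $\alpha(\xi_{ab}-\bar K_{ab}/\Lambda)$. Since $n^2\alpha^4\to0$, we may replace (9) by $(y,\alpha\xi+\Xi)$.

**Step 5: comparison with erasures.** This step is the information-percolation comparison of Polyanskiy and Wu (2020). We include its short proof.

Let $\xi$ be a sign with mean $u$, and let $G$ be an independent standard Gaussian. The density of $\alpha\xi+G$ is $p_0(t)(1+u\tanh\alpha t)$, where $p_0$ is even and has second moment $1+\alpha^2$. Its differential entropy $h(u)$ satisfies
$$-h''(u)=\int\frac{p_0(t)\tanh^2\alpha t}{1-u^2\tanh^2\alpha t}\,dt\le\frac{\beta}{1-u^2},\qquad\beta:=2\alpha^2.$$
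The entropy $h_0(u)$ of $\xi$ has $h_0''(u)=-1/(1-u^2)$, so $\beta h_0-h$ is concave. Jensen's inequality gives
$$I(\omega;\alpha\xi+G)\le\beta\,I(\omega;\xi)$$
for any joint law of $(\omega,\xi)$. The right side is the information obtained by revealing $\xi$ with probability $\beta$.

Apply this to one ordered pair $(a,b)$ at a time, conditionally on $y$ and all other outputs. We obtain
$$I(\omega;\,y,\alpha\xi+\Xi)\le I\big(\omega;\,y,\mathcal E,(\xi_e)_{e\in\mathcal E}\big), \tag{10}$$
where $\mathcal E$ contains each ordered pair independently with probability $\beta$.

**Step 6: the revealed graph is a forest.** View $\mathcal E$ as an undirected multigraph. The probability that it has a cycle, counting loops and double edges, is at most $\sum_{j\ge1}(2n\beta)^j=o(1)$. In (a), the probability that it contains a tree on $L-1$ vertices is
$$O(n^{L-1}\beta^{L-2})\le d^{-1+2/L+o(1)}=o(1).$$
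So with probability tending to one, every component is a tree covered by Step 2.

Given such an $\mathcal E$ and $\omega$, the components are independent. On a component $\mathcal T$, for a Borel set $\mathcal B$ and signs $s_e$,
$$\Pr\big\{(y_a)_{a\in\mathcal T}\in\mathcal B,\ \xi_e=s_e\text{ for all }e\big\}=\mathbb E\Big[\mathbf 1_{\mathcal B}\prod_e\frac{1+s_e\bar K_e/\Lambda}2\Big].$$
With $K$ in place of $\bar K$, expanding the product and applying Step 2 to the resulting subtrees shows that this does not depend on $\omega$.

In (b), $K=\bar K$. In (a), components have bounded size, so by Cauchy–Schwarz the clipping changes each component's law by less than any power of $1/d$. There are at most $n$ components.

The right side of (10) therefore tends to zero. For a uniform bit, vanishing mutual information is equivalent to vanishing total variation between the two conditional laws. By Steps 3 and 4, every test of $\omega$ based on the sample errs with probability at least $1/2-o(1)$. By Step 1, every estimator fails with at least this probability on average over $(\omega,O)$, and hence for some fixed model. ∎

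### C.3 Proof of Corollary 3.4

We have $W=\operatorname{diag}(s_k^{-1})(I-B)$. In a causal order, both $A$ and $W$ are lower triangular, so $A_{jk}W_{kj}=\mathbf 1\{j=k\}$. Writing $v(j)$ for the $j$th coordinate of $v$, this gives
$$v_k(j)\,v_k(d+j)=|\kappa_k|\,\mathbf 1\{j=k\}.$$

Fix $k$ with $|\kappa_k|\ge1/M$, and choose $\hat v\in\hat V$ to maximize $\hat v(k)\hat v(d+k)$. This product is at least $1/M$ at $\pm v_k$ and zero on the rest of $V$. The entries of signatures are bounded by $M^{3/2}$. So on the event of Theorem 3.1, and for $\varepsilon$ small in terms of $M$, the maximizer is within $\varepsilon$ of $v_k$ or $-v_k$.

For $j\ne k$, we have $B_{kj}=-v_k(d+j)/v_k(d+k)$. Since $s_k=A_{kk}\le M$, the denominator is at least $M^{-3/2}$. The estimates $\hat B_{kj}=-\hat v(d+j)/\hat v(d+k)$ and $\hat B_{kk}=0$ therefore have error at most $C(M)\varepsilon$. ∎
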